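# A Short Proof that Hidden Markov Priors Are Fragile

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chassang (2018) compares two ways of allocating wealth between two assets when returns lie in a finite, minimally rich set and trading costs are bounded below total wealth. A log-utility Bayesian with a full-support prior over $K$-state hidden Markov chains can be driven to a drawdown proportional to the horizon $N$. Prior-free strategies keep drawdowns of order $\sqrt N$. This paper proves the first statement by a pigeonhole count of hidden states and a no-arbitrage argument, without computing a posterior or an optimal allocation. For the frictionless market with three possible moves, it also derives the shape of the prior-free optimal policy from one induction, without convexity or the minimax theorem.

KEYWORDS: prior-free asset allocation, drawdowns, hidden Markov models, trading costs, adaptive regret.

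## 1 Introduction

An investor who expects markets to change might hope to protect herself by believing in hidden regimes. Chassang (2018) shows that this hope fails when the number of regimes is bounded. Whatever her full-support prior, some sequence of returns keeps her falling behind one of the two assets for a fixed fraction of her investment life. A strategy that uses no prior avoids this outcome.

Chassang labels none of his results a theorem. I take the main one to be this separation, which is the first claim of his introduction and consists of his Propositions 2 and 3 and Corollary 1. It is Theorem 1 below, stated in his finite two-asset model with general trading costs. Nearly all of the difficulty lies in the negative half. The present paper offers three simplifications.

The first concerns beliefs. The original proof bounds likelihoods by a three-way case analysis of hidden-state paths, and then estimates a posterior twice. Here both steps give way to a count. A chain that is likely to emit the word $A^{K-1}B$ needs a separate state for each of its $K$ suffixes, so it has no state left for bad news. The count yields one inequality, valid for every chain, which can simply be averaged over the prior.

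The second concerns actions. The original proof asserts that a confident investor holds only the asset she favors. This is correct when trading is free, but needs further argument when it is not. I never identify her allocation. It suffices that she expects a gain, because a strategy that can gain can also be made to lose.

The third concerns Chassang's other long proof, that of his Proposition 6, which describes the prior-free optimal policy in a frictionless market with three moves. That proof uses convexity, the minimax theorem and a three-part induction on mixed equilibria. Theorem 2 obtains the result, with its thresholds corrected, from one monotonicity property.

The closest earlier work is Chassang's, and I know of no other proof of either difficult result. I keep his periodic training sequence, his use of full support near a deterministic cycle, and his regret recursion. The short positive half of Theorem 1 is also his, building on Cover (1991), and is included for completeness.

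The other ingredients have classical sources. Counting states by their distinct futures goes back to Nerode (1958), and Vieira and Budroni (2021) apply it to the deterministic generation of $A^{K-1}B$. Bounds on Bayesian beliefs along every sample path appear in Diaconis and Freedman (1990). Risk-neutral probabilities are the standard tool of arbitrage theory (Harrison and Kreps, 1979), and equalizing strategies are familiar from minimax theory (Wald, 1950). In online learning, drawdown is known as adaptive regret: see Adamskiy et al. (2016) and, with switching costs, Daniely and Mansour (2019). No result from these works is assumed below.

Section 2 sets out the model. Section 3 presents the separation and Section 4 the optimal policy. Section 5 concludes, and Appendix A contains the proofs.

## 2 Framework

**Returns.** There are two assets, $0$ and $1$, and dates $t=0,\dots,N$. Returns $r_t=(r_t^0,r_t^1)$ lie in a finite set $M\subset(-1,\infty)^2$. Write

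$$x(r)=\log\frac{1+r^1}{1+r^0},\qquad \bar x=\max_{r\in M}|x(r)|.$$

**Assumption 1.** *The function $x$ takes both signs on $M$ and is nonzero at three or more points.*

Chassang also requires a point with $x=0$, which Theorem 1 does not need. Histories are words over $M$. The length of a word $v$ is $|v|$, and $v^k$ is $v$ repeated $k$ times.

**Allocation strategies.** A strategy $\alpha$ maps each history to portfolio weights $a_t=(a_t^0,a_t^1)\in\Delta(\{0,1\})$. Let $a_{t^-}$ be the weights inherited from the previous date after prices have moved, with $a_{0^-}$ given. The net return of $\alpha$ satisfies

$$1+r_t^\alpha=(1+\langle a_t,r_t\rangle)\,(1-c(a_{t^-},a_t)).$$

The cost function is arbitrary, subject to $0\le c\le\bar c<1$ and $c(a,a)=0$. The last condition says that not trading is free, and is implicit in the original. A trade therefore costs at most $\kappa=-\log(1-\bar c)$ in log wealth.

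**Drawdowns.** The *shortfall* of $\alpha$ against asset $i$ over an interval $I$ of dates is

$$\sum_{t\in I}\left[\log(1+r_t^i)-\log(1+r_t^\alpha)\right].$$

The worst-case drawdown $\overline{\mathcal D}^i_N(\alpha)$ is the largest shortfall over all return sequences and all intervals $I\subset\{0,\dots,N\}$, including the empty one. A strategy is *prior-free optimal* for $\lambda\in\Delta(\{0,1\})$ if it minimizes $\max_i\lambda_i\overline{\mathcal D}^i_N$.

**Priors.** A hidden Markov chain $m=(\phi,\xi)$ has states $Z=\{1,\dots,K\}$ and starts in state $1$. In state $z$ it emits a return drawn from $\xi(z)$ and, independently, moves to a state drawn from $\phi(z)$. The set of such chains is $\mathcal M_K=\Delta(Z)^Z\times\Delta(M)^Z$.

Let $P_m^z(v)$ be the probability that $m$, started in $z$, begins by emitting $v$, and let $P_m=P_m^1$. A prior $\mu$ on $\mathcal M_K$ induces the law $P=\int P_m\,d\mu(m)$. A strategy is *Bayesian optimal* if it maximizes $\mathbb E_P\sum_{t=0}^N\log(1+r_t^\alpha)$.

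## 3 Fragility and Robustness

### 3.1 The separation

**Theorem 1.** *Let $M$ and $c$ be as in Section 2.*

*(i) For every $K\ge1$ and every full-support prior $\mu$ on $\mathcal M_K$, there is $\nu>0$ such that, for every $N\geq 0$ and every Bayesian optimal strategy $\alpha$,*
$$\max_i\overline{\mathcal D}^i_N(\alpha)>\nu N.$$

*(ii) Let $b=2(\log2+\kappa+\bar x)$. A single strategy $\alpha$ satisfies $\max_i\overline{\mathcal D}^i_N(\alpha)\le b\sqrt N$ for all $N\ge1$. Hence, if $\lambda_0,\lambda_1>0$, every prior-free optimal strategy has $\overline{\mathcal D}^i_N\le b\sqrt N/\lambda_i$ for both assets.*

Part (i) rests on two lemmas, one about beliefs and one about bets.

### 3.2 Beliefs can be made to persist

**Lemma 1** (persistence)**.** *Let $\mu$ have full support on $\mathcal M_K$, let $A\ne B$ be elements of $M$, and let $\varepsilon\in(0,1)$. There is a word $u$ such that, for every $k\ge1$ and every word $v$ with $|v|\le k$, we have $P(u^kv)>0$ and*
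$$P\left(\text{the next return is }A\text{ or }B\;\middle|\;u^kv\right)\ge1-\varepsilon .$$

Each repetition of $u$ thus buys nature one date during which the investor stays confident, whatever she sees.

When trading is free, this already gives a linear drawdown. By Assumption 1, after swapping the names of the assets if necessary, there are distinct $A,B,C\in M$ with

$$x(A)>0,\qquad x(B)>0,\qquad x(C)<0. \tag{1}$$

For small $\varepsilon$, the conditional mean of $e^{-x}$ is below $1$ at the histories in Lemma 1. Jensen's inequality then gives $\mathbb E\log(a^1+a^0e^{-x})<0$ whenever $a^0>0$, so the investor holds only asset 1. The sequence $u^kC^k$ costs her $k|x(C)|$ against asset 0.

### 3.3 Bets can be punished

With costs, she need not be at a corner. An investor with 99.99% of her wealth in asset 1 will not pay a fixed 1% fee to move the rest. The next lemma makes her exact position irrelevant.

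Fix a strategy and a history $h$ with at least $L$ dates remaining. If the next $L$ returns form the word $v$, her portfolio outgrows asset 0 over these dates, before costs, by the factor

$$G_h(v)=\prod_{t=|h|}^{|h|+L-1}\left(a_t^0+a_t^1e^{x(r_t)}\right).$$

Her shortfall against asset 0 over the same dates is at least $-\log G_h(v)$.

**Lemma 2** (no arbitrage)**.** *For every $L\ge1$ there is $p\in(0,1)$, depending only on $M$ and $L$, with the following property. For any strategy and any such $h$, if $G_h(v)\ge2$ for some $v\in M^L$, then $G_h(v')<1-p$ for some $v'\in M^L$.*

The two lemmas combine as follows. A confident investor could hold asset 1 for a long block of dates at the price of two trades. Her own strategy is at least as good in expectation, so it doubles relative to asset 0 on some continuation. By Lemma 2 it loses on another, and nature chooses that one. Lemma 1 lets nature repeat this for a number of blocks proportional to $N$.

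## 4 Qualitative Properties

Assume in this section that $c=0$ and $M=\{0\}\times\{-\rho,0,\rho\}$ with $0<\rho<1$. Let $\hbar_0=-\log(1-\rho)$ and $\hbar_1=\log(1+\rho)$. Throughout, $j=1-i$ denotes the other asset.

**The recursion.** The *regret* $R^i$ is the largest shortfall against asset $i$ over an interval, possibly empty, that ends at the previous date. It is updated by adding the latest shortfall and taking the positive part.

When asset $i$ outperforms, allocation $a$ gains $g_i(a)=\log(a^j+a^ie^{\hbar_i})$ on asset $j$. This gain rises strictly from $0$ to $\hbar_i$ as $a^i$ goes from $0$ to $1$. The regret vector becomes $T_i(R,a)$, where

$$T_i(R,a)^i=R^i+\hbar_i-g_i(a),\qquad T_i(R,a)^j=\left[R^j-g_i(a)\right]^+ .$$

Drawdown is the running maximum of regret, and nature can freeze regrets by playing zero returns. Worst-case drawdown therefore equals worst-case terminal regret. By backward induction, the value with $n$ dates remaining is given by $W_0(R)=\max_i\lambda_iR^i$ and

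$$W_n(R)=\min_a\max\{F_0(a),F_1(a),W_{n-1}(R)\},\qquad F_i(a)=W_{n-1}(T_i(R,a)). \tag{2}$$

Playing a minimizer at each date, starting from $R=0$ and $n=N+1$, is prior-free optimal.

**Theorem 2** (equalization)**.** *In this market, let $\lambda\in\Delta(\{0,1\})$, $n\ge1$ and $R\in\mathbb R_+^2$. The minimizer $a$ in (2) is unique, is continuous in $R$, and satisfies $F_0(a)=F_1(a)=W_n(R)$. It has $a^i=1$ if and only if*
$$\lambda_iR^i\ge\lambda_j(R^j+n\hbar_j).$$

A corner is thus chosen only when the other weighted regret can no longer overtake the leading one.

This is Chassang's Proposition 6 with its thresholds corrected. As printed, that proposition prescribes both corners at $t=N$ when weighted regrets are equal. The thresholds above are those of his Lemmas B.2 and B.3, with $N-t$ replaced by $n=N+1-t$. They agree with his one-period Lemma 4.

**Corollary 1** (interior allocations)**.** *In this market, let $\lambda_0,\lambda_1>0$ and $N\ge1$. Along every return sequence, the policy of Theorem 2 is at a corner on at most $b\sqrt N/\min_i(\lambda_i\hbar_i)$ dates.*

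## 5 Conclusion

The fragility of full-support priors over $K$-state chains comes from two elementary facts. A word of length $K$ can occupy all $K$ states, and an investor who can gain can also lose. The form of the cost function plays no role beyond the bound $\kappa$ on the price of one trade.

## Appendix

## A Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 1:** Put $\theta=1-\varepsilon/2>1/2$ and $w=A^{K-1}B$. We first show that, for every chain $m$ and every history $h$ beginning with $w^n$,

$$\sum_{r\notin\{A,B\}}P_m(hr)\le(1-\theta)P_m(h)+\theta^n. \tag{3}$$

Let $f(v)=\max_zP_m^z(v)$. The Markov property gives $f(vv')\le f(v)f(v')$. If $f(w)\le\theta$, the left side of (3) is at most $P_m(h)\le\theta^n$.

If $f(w)>\theta$, then each of the $K$ suffixes $B,AB,\dots,A^{K-1}B$ is emitted from some state with probability above $\theta$. These words are mutually exclusive and $\theta>1/2$, so the $K$ states are distinct, and they exhaust $Z$. Every state therefore emits $A$ or $B$ with probability above $\theta$, and the left side of (3) is at most $(1-\theta)P_m(h)$. This proves (3).

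Next, let $U$ be the set of chains with two properties:

- starting from state 1, the chain emits $w$ and is then back in state 1 with probability above $\sqrt\theta$;
- every emission probability exceeds $\delta$.

The set $U$ is open. For some $\delta\in(0,1)$ it is nonempty: take the deterministic $K$-cycle that emits $w$, and mix a little uniform noise into its emissions. Full support gives $\mu(U)>0$, and for every word $v$,

$$P(w^nv)\ge\mu(U)\,\theta^{n/2}\delta^{|v|}>0. \tag{4}$$

Choose an integer $J\ge1$ with $\theta^{J/2}\le(1-\theta)\mu(U)\delta$, and set $u=w^J$. Let $h=u^kv$ with $|v|\le k$. Integrate (3) over $\mu$ with $n=Jk$, divide by $P(h)$, and apply (4). The conditional probability of a return outside $\{A,B\}$ is then at most

$$1-\theta+\frac{(\theta^{J/2}/\delta)^k}{\mu(U)}\le2(1-\theta)=\varepsilon. \qquad\square$$

**Proof of Lemma 2:** Since $e^x-1$ takes both signs on $M$, there is a strictly positive probability $q$ on $M$ with $\sum_rq(r)e^{x(r)}=1$. Draw the $L$ returns independently from $q$. Each factor of $G_h$ has conditional mean $1$, so $G_h$ has mean $1$. Each word has probability at least $p=(\min_rq(r))^L$. If $G_h\ge1-p$ everywhere and $G_h\ge2$ somewhere, its mean is at least $2p+(1-p)^2=1+p^2$, a contradiction. $\square$

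**Proof of Theorem 1(i):** Take $A,B,C$ as in (1). Choose $\varepsilon\in(0,1)$ so small that

$$\gamma=(1-\varepsilon)\min\{x(A),x(B)\}-\varepsilon\bar x>0,$$

and take $u$ from Lemma 1. After any history $u^kv$ with $|v|\le k$, the conditional mean of the next $x(r_t)$ is at least $\gamma$. Fix an integer $L$ with $\gamma L\ge2\kappa+\log2$, and take $p$ from Lemma 2. Put $H=(|u|+1)L$. None of these constants depends on $N$ or $\alpha$.

Let $s=\lfloor(N+1)/H\rfloor$ and $k=sL$. If $s\ge1$, nature plays $u^k$ and then $s$ consecutive blocks of length $L$. This takes $sH\le N+1$ dates.

Let $h$ be the history at the start of a block. Consider the deviation that, after $h$, holds only asset 1 for $L$ dates and then resumes $\alpha$. It trades at most once on entering the block and once on leaving it. Thereafter its returns and costs equal those of $\alpha$. When the block consists of the word $v$, the deviation therefore raises final log wealth by at least

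$$\sum_{t\text{ in the block}}x(r_t)-\log G_h(v)-2\kappa .$$

Since $P(h)>0$ and $\alpha$ is optimal, this quantity has nonpositive mean given $h$. Hence

$$\mathbb E_P[\log G_h\mid h]\ge\gamma L-2\kappa\ge\log2 .$$

So $G_h(v)\ge2$ for some $v$, and Lemma 2 supplies $v'$ with $G_h(v')<1-p$. Nature plays $v'$, which adds more than $p$ to the shortfall against asset 0. Summing over the blocks gives $\overline{\mathcal D}^0_N(\alpha)\ge sp$, a bound that also holds when $s=0$.

It remains to cover short horizons. At date 0, some asset has weight at least $1/2$. Playing whichever of $A$ and $C$ makes that asset underperform causes a shortfall of at least

$$d=-\log\frac{1+\max\{e^{-x(A)},e^{x(C)}\}}2>0.$$

Since $s+1>N/H$,

$$\max_i\overline{\mathcal D}^i_N(\alpha)\ge\max\{d,sp\}\ge\frac{\min\{d,p\}}2\,(s+1)>\frac{\min\{d,p\}}{2H}\,N. \qquad\square$$

**Proof of Theorem 1(ii):** Following Chassang, rebalance to $(1/2,1/2)$ at dates $0,1,4,9,\dots$ and never trade otherwise. Cut any interval just before each square.

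A piece that starts at a square has shortfall at most $\log2+\kappa$, because after one trade half of wealth is left in the benchmark asset. There are at most $\sqrt N+1$ such pieces. The remaining initial piece, if any, has at most $2\sqrt N$ dates and no trades, and each of its dates contributes at most $\bar x$. For $N\ge1$ the total is at most $b\sqrt N$.

A prior-free optimal strategy does at least as well for its own objective, so it satisfies $\lambda_i\overline{\mathcal D}^i_N\le b\sqrt N$. $\square$

### A.2 Proofs for Section 4

**Proof of Theorem 2:** If $\lambda_j=0$, then $W_n(R)=R^i$, the unique minimizer has $a^i=1$, and all claims are immediate. Assume $\lambda_0,\lambda_1>0$. Inequalities between vectors are coordinatewise, and $e_i$ is the $i$th unit vector.

*Preliminaries.* By induction, $W_n$ is continuous and nondecreasing in $R$. The third term in (2) gives $W_n\ge W_{n-1}\ge\dots\ge W_0$. As $a^i$ rises, $T_i(R,a)$ weakly falls, and does so strictly in coordinate $i$. Thus $F_i$ is continuous and nonincreasing in $a^i$, and

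$$F_i(a)\ge\lambda_iR^i,\quad\text{strictly unless }a=e_i. \tag{5}$$

The third term in (2) can be dropped, because $\max_iF_i(a)\ge W_{n-1}(R)$ for every $a$. For $n=1$ this follows from (5). If it holds at $n$, then

$$\max_iW_n(T_i(R,a))\ge\max_iW_{n-1}(T_i(R,a))\ge W_n(R),$$

so it holds at $n+1$.

We now prove the following statement by induction, for both values of $i$:

$$R\le\tilde R,\quad R^i<\tilde R^i,\quad W_n(R)=W_n(\tilde R)\quad\Longrightarrow\quad W_n(R)=\lambda_jR^j. \tag{$S_n$}$$

It holds for $n=0$, since the common value exceeds $\lambda_iR^i$. Assume $(S_{n-1})$. Then, for any allocations $a$ and $\tilde a$,

$$\tilde a^i>a^i\ \text{ and }\ F_i(\tilde a)=F_i(a)\quad\Longrightarrow\quad F_i(\tilde a)<F_j(\tilde a). \tag{6}$$

Indeed, $(S_{n-1})$ applied to $T_i(R,\tilde a)\le T_i(R,a)$ gives $F_i(\tilde a)\le\lambda_jR^j$, while $\lambda_jR^j<F_j(\tilde a)$ by (5).

*Equalization.* Suppose a minimizer $a$ has $F_j(a)<F_i(a)$. Then $a\ne e_i$, because $T_i(R,e_i)\le R\le T_j(R,e_i)$. Raise $a^i$ slightly, to an allocation $\tilde a$ with $F_j(\tilde a)<F_i(a)$. Minimality forces $F_i(\tilde a)=F_i(a)$, which contradicts (6). Hence every minimizer satisfies $F_0=F_1=W_n(R)$.

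Two distinct minimizers would now also contradict (6). The unique minimizer of a jointly continuous function over a compact set is continuous in the parameter, here $R$.

*The induction step.* Take $R$ and $\tilde R$ as in $(S_n)$, with common value $\omega$. Let $a$ be the minimizer at $\tilde R$. By monotonicity it is also a minimizer at $R$. Equalization shows that $W_{n-1}$ equals $\omega$ at both $T_i(R,a)$ and $T_i(\tilde R,a)$. These points are ordered, strictly in coordinate $i$. So $(S_{n-1})$ yields

$$\omega=\lambda_jT_i(R,a)^j\le\lambda_jR^j\le\omega,$$

which proves $(S_n)$.

*Corners.* The following are equivalent:

(a) the minimizer is $e_i$;

(b) $W_{n-1}(R+\hbar_je_j)=\lambda_iR^i$;

(c) $W_n(R)=\lambda_iR^i$.

Note that $T_i(R,e_i)\le T_j(R,e_i)=R+\hbar_je_j$. Both points have coordinate $i$ equal to $R^i$, and they differ in coordinate $j$. Under (a) they have the same value, so $(S_{n-1})$, with the assets exchanged, gives (b). Under (b), $F_i(e_i)\le F_j(e_i)=\lambda_iR^i$, which together with (5) gives (c). Finally, (c) implies (a) by (5).

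Applying the equivalence of (b) and (c) $n$ times shows that (a) holds exactly when $W_0(R+n\hbar_je_j)=\lambda_iR^i$. This is the stated threshold. $\square$

**Proof of Corollary 1:** The proof of Theorem 1(ii) does not use Assumption 1, so it applies to this market. It gives $\lambda_iR^i\le b\sqrt N$ at every date. By Theorem 2, a corner with $n$ dates remaining requires $n\lambda_j\hbar_j\le b\sqrt N$ for some $j$. Each $n\ge1$ corresponds to at most one date. $\square$
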